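# Which Positive Neuron? The Computational Cost of Offline Estimation of Stationary Values

Claude

*Autonomous unpublished manuscript*

## Abstract

GenDICE estimates stationary values from a fixed batch of transitions by fitting a correction ratio, which it keeps nonnegative with a final exponential, square or softplus. We ask whether this choice changes the complexity of the problem. Suppose the true ratio is exactly one such neuron applied to $d$ known features, with bounded preactivations. At every horizon, an efficient estimator needs only $O(d)$ transitions for the exponential and $O(d^2)$ for the square. For softplus, $O(d)$ transitions still determine the value. Yet for every $c$ there is a constant discount factor at which no efficient estimator with $d^c$ transitions can tell a value below $0.01$ from one above $0.99$, although the ratio never exceeds $2$. This holds for all algorithms if noisy XOR is hard, and its statistical query version is unconditional. We prove such a lower bound for positive analytic neurons whenever the logarithmic derivative is not rational. Among increasing log-concave analytic neurons, only the exponential is tractable.

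## 1 Introduction

PageRank scores and long-run rewards are expectations under the stationary distribution $\mu$ of a Markov chain. In the offline setting they must be estimated from transitions that start from another, unknown, distribution $p$. GenDICE (Zhang, Dai, Li and Schuurmans, 2020) does so by learning the ratio $\tau^*=\mu/p$. Its network ends in a *positive neuron*, one of $e^y$, $y^2$ and $\log(1+e^y)$, and the three are compared in an ablation study. Its error bound contains an optimization term that is controlled only for linear parametrizations.

We study the last layer in isolation.

> If $\tau^*$ is exactly a positive neuron applied to known features, for which neurons can stationary values be estimated efficiently?

Softplus looks like a safe choice. It is monotone and Lipschitz, so regression with it is easy (Kakade et al., 2011). It is convex and log-concave, so its Poisson loss is convex (Paninski, 2004), and fitting $\tau^*$ from samples of $\mu$ and $p$ would be a convex program. It is nevertheless the only one of the three that is intractable. Our contributions are as follows.

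- For analytic neurons $\sigma$ with $\sigma'/\sigma$ not rational, we show that efficient estimation needs a power of $d$ that grows without bound with the horizon. With fewer samples, no efficient method improves in the worst case on ignoring the distribution shift.
- We give a one-pass estimator whose power of $d$ is independent of the horizon, for exponentials and powers of polynomials. The two results classify all increasing log-concave analytic neurons.
- We build the hard chains by a duality argument, which turns their existence into a rigidity property of a system of differential equations.

## 2 Background

**Offline estimation.** Let $P$ be a transition kernel on a finite set $\Omega$ of any size. Given an initial law $\mu_0$ and $\gamma\in(0,1]$, put $\bar P(\cdot|x)=\gamma P(\cdot|x)+(1-\gamma)\mu_0$. We observe independent pairs $x\sim p$, $x'\sim P(\cdot|x)$. The target is $\mathbb E_\mu R$, where $\mu=\mu\bar P$ and $R:\Omega\to[0,1]$. This covers offline PageRank and, on state-action pairs, behavior-agnostic off-policy evaluation.

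**Assumption 1 (horizon).** There is a distribution $\nu$ with $\bar P(\cdot|x)\ge\nu/H$ for all $x$.

This makes $\mu$ unique. For $\gamma<1$ it always holds with $H=1/(1-\gamma)$.

**Assumption 2 (one neuron).** We have $\mu=p\tau^*$ with $\tau^*(x)=\sigma(\langle w^*,\psi(x)\rangle)$, where $w^*\in[-1,1]^d$ and $\|\psi(x)\|_1\le B$.

An estimator knows $\sigma,\gamma,B,H$, can evaluate $\psi$ and $R$, and can sample $\mu_0$. It is *$\varepsilon$-accurate* if on every instance its error is at most $\varepsilon$ with probability at least $2/3$. It need not represent the ratio by a neuron.

**Models of computation.** Call $\sigma$ *tractable* if there is a single exponent $c$ such that, for all $\gamma,B,H,\varepsilon$, some $\varepsilon$-accurate estimator uses $O(d^c)$ transitions and time polynomial in $d$. The constants may depend arbitrarily on $\gamma,B,H,\varepsilon$. Real numbers are read to polynomially many bits.

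A *statistical query* (SQ) estimator instead submits functions of $(x,x')$ with values in $[-1,1]$ and receives their means up to a tolerance (Kearns, 1998). Call $\sigma$ *SQ-tractable* if $O(d^c)$ queries of tolerance $\Omega(d^{-c})$ suffice in the same sense.

**Noisy XOR.** Draw a secret $s\in\{\pm1\}^n$ uniformly. A *$k$-XOR sample of bias $\vartheta$* consists of independent uniform indices $i_1,\dots,i_k\in[n]$ and a $\pm1$ label with conditional mean $\vartheta s_{i_1}\cdots s_{i_k}$.

**Assumption 3.** For every $c$ there are an odd $k\ge3$ and $\vartheta\in(0,1)$ such that no polynomial-size circuits distinguish $n^c$ such samples from samples with independent uniform labels, with advantage $1/10$ for all large $n$.

This is a weak form of the usual conjecture, which places the threshold near $n^{k/2}$ samples (Feige, 2002; Alekhnovich, 2003; see Bangachev et al., 2024). It is used only where stated.

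## 3 Tractable Neurons

In this section $(x,x')\sim p\otimes\bar P$. Such pairs are obtained by replacing $x'$ with a draw from $\mu_0$ with probability $1-\gamma$.

### 3.1 A critic that is linear in the unknown

An incorrect ratio is exposed by any increasing function of its multiplicative error.

**Lemma 1.** Let $\tau>0$, $h=\tau^*/\tau$ and $\mu_\tau=p\tau/\mathbb E_p\tau$. Let $\chi$ be $C^1$ with $\chi'\ge\chi_0>0$ on an interval containing the range of $h$. Then
$$\Gamma:=\mathbb E\big[\tau(x)\big(\chi(h(x'))-\chi(h(x))\big)\big]\ \ge\ \frac{\chi_0}{H}\,\mathrm{TV}(\mu_\tau,\mu)^2 .$$

Suppose $\sigma=\varsigma\circ q$, where $q$ is a polynomial of degree $D$ and $\varsigma(u)$ is $e^u$ or $u^r$ with $r\ne0$. Then $u^*=q(\langle w^*,\psi\rangle)$ is linear in $\Psi=(1,\psi,\dots,\psi^{\otimes D})$. Take $\chi(h)=\log h$ or $\chi(h)=r(h^{1/r}-1)$, respectively. For $\tau=\varsigma(u)$,
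$$\chi(h)=\frac{\varsigma'(u)}{\varsigma(u)}\,(u^*-u).\tag{1}$$
This critic is affine in the unknown $u^*$, so online linear optimization applies.

### 3.2 A one-pass algorithm

Fix an interval $J$ and a step size $\eta$, and start from $\theta=0$. For each of $N$ transitions $(x,x')$:

1. Let $v=\langle\theta,\Psi\rangle$, let $u$ be $v$ clipped to $J$, and let $\tau=\varsigma(u)$.
2. Set $\lambda=\tau(x)\frac{\varsigma'}{\varsigma}(u(x))$ and $\lambda'=-\tau(x)\frac{\varsigma'}{\varsigma}(u(x'))$.
3. Let $\tilde\lambda=\lambda$ if $\lambda\,(v-u)(x)\ge0$, and $\tilde\lambda=0$ otherwise. Define $\tilde\lambda'$ likewise at $x'$.
4. Update $\theta\leftarrow\theta-\eta(\tilde\lambda\Psi(x)+\tilde\lambda'\Psi(x'))$.

Let $\hat\tau$ be a uniformly chosen iterate. Return the $\hat\tau$-weighted mean reward of $N$ fresh states.

**Theorem 2.** Under Assumptions 1 and 2, the following sample sizes give $\varepsilon$-accuracy, with constants depending only on $\sigma$ and $B$.

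| | Neuron | Transitions |
|---|---|---|
| (a) | $e^q$, or $q^r$ with $q>0$ | $O(d^DH^2/\varepsilon^4)$ |
| (b) | a polynomial $q\ge0$ | $O(d^DH^4/\varepsilon^8)$ |
| (c) | positive analytic | $(2d)^{O(\log(2H/\varepsilon))}$ |
| (d) | positive analytic, unlimited time | $O(dH^2/\varepsilon^4)$ |

In (a)–(c), the running time is polynomial in the stated bound. So are the number of queries and the inverse tolerance of an SQ implementation.

The proofs are in Appendix A. In particular, the exponential and the square are tractable.

## 4 Theoretical Analysis of the Remaining Neurons

Row (d) shows that softplus poses no statistical difficulty. Our main result is that the exponent in row (c) must nevertheless grow with the horizon.

**Theorem 3.** Let $\sigma:\mathbb R\to(0,\infty)$ be real-analytic, with $\sigma'/\sigma$ not a rational function. Suppose its range contains $(1-\Delta,1+\Delta)$, and let $0<\varepsilon<\Delta/2$. There is $B$ such that for every $c$ there are $\gamma_0<1$ and $H<\infty$ with the following property.

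Fix any $\gamma\in[\gamma_0,1]$. Consider the instances that satisfy Assumptions 1 and 2, have $|\tau^*-1|\le\Delta$, and have uniform $\mu_0$.

1. For large $d$, every $\varepsilon$-accurate SQ estimator with tolerance $d^{-c}$ makes at least $e^{\sqrt d}$ queries.
2. Under Assumption 3, no polynomial-time estimator using $O(d^c)$ transitions is $\varepsilon$-accurate.

The threshold $\Delta/2$ is exact, because the uncorrected mean reward has bias
$$|\mathbb E_p[(\tau^*-1)(R-\tfrac12)]|\le\Delta/2 .$$
For softplus we may take $\Delta=1$. The theorem places no restriction on the objective, the critic or the optimizer.

**Corollary 4.** Let $\sigma$ be positive, analytic, increasing and log-concave on $\mathbb R$, with $\inf\sigma<1<\sup\sigma$. Then $\sigma$ is SQ-tractable if and only if $\log\sigma$ is affine. Under Assumption 3, the same condition characterizes tractability.

*Proof.* The function $\sigma'/\sigma$ is nonnegative and nonincreasing, so it has a finite limit at $+\infty$. If it is rational, it has the same limit at $-\infty$ and is therefore constant. Apply Theorem 2(a) in that case and Theorem 3 otherwise. ∎

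**Idea of the proof.** We need data that look independent of $w^*$ to all low-degree statistics, yet become an exactly balanced flow when weighted by $\sigma(\langle w^*,\psi\rangle)$. Both requirements are linear in the data distribution. If they are incompatible, duality supplies a critic $f$ on a family of neurons $t=\sigma(y)$.

Comparing nearby neurons forces the form $\omega=t\,df$ to have low degree in the hidden variables. Since $d(df)=0$,
$$d\omega=\frac{\sigma'}{\sigma}(y)\,dy\wedge\omega .$$
Both $d\omega$ and $dy\wedge\omega$ are polynomial in the hidden variables. If $\sigma'/\sigma$ is not rational, both must vanish, and we deduce that $f$ is trivial. Appendices B and C give the details.

## 5 Related Work

**Stationary ratio estimation.** Ratio methods were developed by Liu et al. (2018) and Nachum et al. (2019). The closest discussion of positive neurons is by Zhang, Liu and Whiteson (2020). They observe that the neuron destroys the convex-concave structure of GenDICE, exhibit a suboptimal stationary point for the square, and propose an alternative that converges for linear models. Their objection concerns one objective. Theorems 2 and 3 show that another algorithm overcomes it for the square, and that none does for softplus.

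Van der Laan and Kallus (2026) show that realizability suffices for convex classes of log-ratios, with convex subproblems in the log-linear case. The tractability of the discounted exponential neuron is thus essentially theirs. Theorem 2 otherwise uses standard tools: online gradient descent (Zinkevich, 2003), a constraint reduction in the style of Cutkosky and Orabona (2018), and polynomial approximation of the link (Shalev-Shwartz et al., 2011).

**Hardness in reinforcement learning.** Wang, Foster and Kakade (2021) and Zanette (2021) prove statistical lower bounds for evaluation with realizable value functions. Kane et al. (2022) prove a computational gap for control. Our instances have no actions to choose and are statistically easy.

**Hardness of learning.** Hiding a parameter by matching moments follows Feldman, Perkins and Vempala (2015) and Diakonikolas, Kane and Stewart (2017). Daniely (2016) derived agnostic learning lower bounds from random XOR. Diakonikolas et al. (2021) obtain hard distributions by linear programming duality, with polynomial approximation as the criterion. Here the model must be exactly realizable, and the criterion separates two non-polynomial neurons. Inequality (4) below resembles the $\delta$-monotonicity studied by Kovalev (2007).

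## 6 Conclusion

Of the three positive neurons proposed for GenDICE, the exponential and the square are tractable, and softplus is not. The result is a worst-case statement about fixed features and does not predict rankings on benchmarks.

Two questions remain open. Our compactness argument gives no explicit $H$ for a given $c$, so we do not know whether the logarithmic exponent in Theorem 2(c) is optimal. Outside the class in Corollary 4, some neurons with rational $\sigma'/\sigma$, such as $(1+y^2)e^y$, remain unclassified.

---

# Appendix

## A Properties of the Estimator

### A.1 Proof of Lemma 1

Write $h=h(x)$ and $h'=h(x')$. Almost surely $h>0$ implies $h'>0$, because $\mu$ is stationary. Let $\tilde\chi$ be an antiderivative of $\chi'(v)/v$. Stationarity gives $\mathbb E[\tau(x)h(\tilde\chi(h')-\tilde\chi(h))]=0$, where terms with $h=0$ are omitted. Subtracting,
$$\Gamma=\mathbb E\Big[\tau(x)\int_h^{h'}\chi'(v)\Big(1-\frac hv\Big)dv\Big]\ge\chi_0\,\mathbb E\Big[\tau(x)\Big(h'-h-h\log\frac{h'}h\Big)\Big]\ge\chi_0\,\mathbb E\big[\tau(x)(\sqrt{h'}-\sqrt h)^2\big].$$
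Let $\beta=\mathbb E_\nu\sqrt h$. By Assumption 1 and Jensen's inequality, the last expectation is at least $H^{-1}\mathbb E_p(\beta\sqrt\tau-\sqrt{\tau^*})^2$. Minimizing over $\beta$ gives
$$\mathbb E_p(\beta\sqrt\tau-\sqrt{\tau^*})^2\ge1-\Big(\sum_x\sqrt{\mu_\tau(x)\mu(x)}\Big)^2\ge\mathrm{TV}(\mu_\tau,\mu)^2.\qquad∎$$

### A.2 Proof of Theorem 2

Let $u^\dagger=\langle\theta^\dagger,\Psi\rangle$ take values in $J$. Then $\lambda(u-u^\dagger)\le\tilde\lambda(v-u^\dagger)$ at $x$. If $\lambda$ is kept, this is the rule in step 3. Otherwise $\lambda(v-u)<0$, and $(v-u)(u-u^\dagger)\ge0$ makes the left side nonpositive. The same holds at $x'$.

Suppose $\|\theta^\dagger\|_2\le\Theta$ and the update directions have norm at most $U$. With $\eta=\Theta/(U\sqrt N)$, telescoping $\|\theta-\theta^\dagger\|_2^2$ gives
$$\frac1N\sum_{\text{steps}}\big[\lambda\,(u-u^\dagger)(x)+\lambda'\,(u-u^\dagger)(x')\big]\le\frac{\Theta U}{\sqrt N}.\tag{2}$$
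By (1), the summand with $u^*$ in place of $u^\dagger$ has conditional mean $\Gamma$. Lemma 1 therefore bounds $\mathcal E=\mathbb E\,\mathrm{TV}(\mu_{\hat\tau},\mu)^2$ as follows.

**(a)** Take $J=q([-B,B])$ and $u^\dagger=u^*$. Then $\Theta=O(d^{D/2})$, while $U$ and $1/\chi_0$ are bounded. Hence $\mathcal E=O(Hd^{D/2}/\sqrt N)$.

**(b)** Take $\varsigma(u)=u$, $J=[\delta,\delta+\max_{[-B,B]}q]$ and $u^\dagger=u^*+\delta$. Here $\chi_0=1$, $\lambda=1$, $\lambda'<0$ and $U=O(1/\delta)$. Replacing $u^\dagger$ by $u^*$ adds at most $\delta$ to (2). Hence $\mathcal E=O(H\delta+Hd^{D/2}/(\delta\sqrt N))$.

**(c)** Take $\varsigma=\exp$ and $u^*=\log\tau^*$. Let $J$ be the range of $\log\sigma$ on $[-B,B]$, enlarged by $1$ on each side. The Chebyshev series of an analytic function converges geometrically. So some polynomial $q$ of degree $D=O(\log(1/\delta))$, with coefficients of size $e^{O(D)}$, is within $\delta$ of $\log\sigma$ on $[-B,B]$. With $u^\dagger=q(\langle w^*,\psi\rangle)$ we get $\mathcal E=O(H\delta+H(2d)^{O(D)}/\sqrt N)$.

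**(d)** Write $\tau_w=\sigma(\langle w,\psi\rangle)$ and
$$\Gamma(w,w')=\mathbb E\Big[\tau_w(x)\Big(\log\frac{\tau_{w'}}{\tau_w}(x')-\log\frac{\tau_{w'}}{\tau_w}(x)\Big)\Big].$$
Let $\hat w$ minimize $\max_{w'}\hat\Gamma(w,w')$, where $\hat\Gamma$ is the empirical version and both variables range over $[-1,1]^d$. The integrand is bounded and $O(1)$-Lipschitz in the sup norm of $(w,w')$. Dudley's entropy bound gives $\mathbb E\sup|\hat\Gamma-\Gamma|=O(\sqrt{d/N})$. Since $\Gamma(w^*,\cdot)=0$, we have $\Gamma(\hat w,w^*)\le2\sup|\hat\Gamma-\Gamma|$. Hence $\mathcal E=O(H\sqrt{d/N})$ for $\hat\tau=\tau_{\hat w}$.

Take $\delta$ to be a small multiple of $\varepsilon^2/H$. The stated sample sizes give $\mathcal E\le\varepsilon^2/100$, so $\mathrm{TV}\le\varepsilon/2$ with probability at least $0.96$. Chebyshev's inequality bounds the error of the final weighted mean by $\varepsilon/2$ with probability $0.9$.

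For the SQ version, use expected update directions. The iterates stay polynomially bounded, so a small enough inverse-polynomial error in each coordinate changes (2) negligibly. ∎

## B A Rigidity Theorem

Let $\sigma,\Delta,\varepsilon$ be as in Theorem 3, and put $\ell=\sigma'/\sigma$.

### B.1 A family of neurons

We use two *worlds* $\zeta\in\{+,-\}$, which will have different values.

Fix $\Delta_1\in(2\varepsilon,\Delta)$ and a small $\eta>0$. Choose $b_1,b_2$ with $\sigma(b_1)=1+\eta+\Delta_1$ and $\sigma(b_2)=1+\eta-\Delta_1$, such that $\sigma$ stays between these values on the segment $L$ joining them. Choose $b_3$ inside $L$ with $\sigma(b_3)=1-\sqrt\eta$.

Let $g_+(b)=b$. Let $g_-$ be a smooth function with $g_-'<0$ that swaps $b_1$ and $b_2$, fixes $b_3$, and has the form $\beta+\beta'e^{-b}$ on some subinterval of $L$.

The three vectors $(1,\sigma(g_+(b_i)),\sigma(g_-(b_i)))$ are linearly independent. With weights $\frac{1-\lambda}2,\frac{1-\lambda}2,\lambda$, where $\lambda=\eta/(\eta+\sqrt\eta)$, they average to $(1,1,1)$. Take $\eta$ so small that $\Delta_1+\eta<\Delta$ and $(1-\lambda)\Delta_1>2\varepsilon$.

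The set of *nodes* is the compact convex set
$$\mathcal A=\{a\in\mathbb R^3:\operatorname{dist}(a,L\times\{(r_0,r_0)\})\le\tfrac54r_0\}.$$
Write $a=(a_0,a_1,a_2)$. Since $1<\frac54<\sqrt2$, the interior of $\mathcal A$ meets each of the planes $a_1=0$ and $a_2=0$, but $\mathcal A$ avoids their intersection. For $z\in[-1,1]^2$ define
$$y_a(\zeta,z)=g_\zeta(a_0)+a_1z_1+a_2z_2,\qquad t_a=\sigma(y_a).$$

Put $o_i=(b_i,r_0,r_0)$. Then $t_{o_i}=\sigma(g_\zeta(b_i))+O(r_0)$ uniformly in $z$. We can therefore fix $r_0>0$ so that $|t_a-1|\le\Delta$ on $\mathcal A$ and the following holds for every law of $z$.

**(P)** The vectors $(1,\mathbb E[t_{o_i}|+],\mathbb E[t_{o_i}|-])$ are linearly independent. They average to $(1,1,1)$ with positive weights $\lambda_i$, and
$$\zeta\cdot\mathbb E[\lambda_1t_{o_1}-\lambda_2t_{o_2}\mid\zeta]>2\varepsilon\quad\text{for both }\zeta .$$

Set $B=\max_{\mathcal A}(|g_+(a_0)|+|g_-(a_0)|+|a_1|+|a_2|)$.

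### B.2 Low-degree functions

Fix an integer $K\ge1$. For polynomials $(P_0,P_1)\ne(0,0)$ of degree at most $K$, the analytic function $P_0+P_1\ell$ is not identically zero, because $\ell$ is not rational.

Its number of zeros in $[-B,B]$ is bounded by some $m=m(K)\ge K$. Otherwise, take a convergent sequence of normalized pairs whose numbers of zeros tend to infinity. Some point has unboundedly many of these zeros in each of its neighborhoods. By Rolle's theorem, the limit function vanishes there to infinite order, which is impossible.

From now on, $\zeta$ is uniform and $z_1,z_2$ are each the mean of $m$ uniform signs, all independently. Let $Z$ be the finite set of values of $(\zeta,z_1,z_2)$. In this appendix $\mathbb E$ and $\|\cdot\|$ refer to $L^2(Z)$.

Let $V$ consist of the functions that are, in each world, polynomials in $z$ of total degree less than $K$. Define $V^+$ likewise with degree at most $K$. Since $m\ge K$, such polynomials are determined by their values on $Z$. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

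**Lemma 5.** If $a\in\mathcal A$, $v_0,v_1\in V^+$ and $v_0+\ell(y_a)v_1=0$, then $v_0=v_1=0$.

*Proof.* By symmetry assume $a_1\ne0$. Fix $\zeta$ and $z_2$. Then $v_0,v_1$ are polynomials of degree at most $K$ in $y_a$, which takes $m+1$ distinct values in $[-B,B]$. By the choice of $m$, both vanish. ∎

**Lemma 6.** There are $\kappa,\delta_0>0$ such that, for all $u\in\mathbb R^Z$ and all nodes with $|a-a'|\le\delta_0$,
$$\|\Pi(t_au)\|+\|\Pi(t_{a'}u)\|\ge\kappa|a-a'|\,\|u\|.$$

*Proof.* Otherwise take counterexamples with $\|u\|=1$ and $\kappa,\delta_0\to0$. Along a subsequence, $a$, $u$ and the unit vector $\theta=(a'-a)/|a'-a|$ converge. In the limit, $t_au\in V$ and $(\partial_\theta t_a)u\in V$.

Thus $v=t_au$ is a nonzero element of $V$ with $\ell(y_a)(\partial_\theta y_a)v\in V$. Lemma 5 gives $(\partial_\theta y_a)v=0$ as a polynomial. But $\partial_\theta y_a=\theta_0g_\zeta'(a_0)+\theta_1z_1+\theta_2z_2$ is a nonzero polynomial in each world. Hence $v=0$, a contradiction. ∎

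### B.3 Certificates

Fix $\rho>0$. For $S\subseteq\{1,2\}$, let $E_S$ average over the variables $z_i$ with $i\in S$. A *certificate* on $G\subseteq\mathcal A$ is a family $(f_a)_{a\in G}$ in $\mathbb R^Z$ such that
$$\mathbb E[t_a(E_Sf_{a'}-f_a)]\ge\rho\,\|\Pi(t_a(E_Sf_{a'}-f_a))\|\qquad\text{for all }a,a'\in G\text{ and all }S.\tag{3}$$
A family is *trivial* if $f_a(\zeta,z)$ depends only on $\zeta$. Subtracting a trivial family preserves (3).

Add (3) for $(a,a',\emptyset)$ and $(a',a,\emptyset)$. The two left sides are nonnegative and sum to
$$\mathcal D(a,a')=-\mathbb E[(t_{a'}-t_a)(f_{a'}-f_a)].$$
Writing $\Pi_0u=\mathbb Eu+\Pi u$ and using Lemma 6, we obtain
$$\rho\kappa|a-a'|\,\|f_{a'}-f_a\|\le\mathcal D(a,a')\qquad\text{if }|a-a'|\le\delta_0,\tag{4}$$
$$\|\Pi_0(t_a(f_{a'}-f_a))\|\le(1+1/\rho)\,\mathcal D(a,a').\tag{5}$$

**Lemma 7.** There are a finite set $G_0$ in the interior of $\mathcal A$ and a constant $C$ with the following property. For every $a\in\mathcal A$, every certificate on $G_0\cup\{a\}$ satisfies $\|f_a\|\le CF$, where $F=\max_{a'\in G_0}\|f_{a'}\|$.

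*Proof.* Let $G_0$ be a $\delta^2$-net of $\mathcal A$ made of interior points, with $\delta$ small. The node $a$ lies in a ball of radius $\frac54r_0$ contained in $\mathcal A$. Choose a unit vector $\theta$ orthogonal to the radius through $a$. The points $a\pm\delta\theta$ are within $O(\delta^2)$ of that ball, so $G_0$ contains nodes $a^\pm=a\pm\delta\theta+O(\delta^2)$.

Assume $\|f_a\|\ge F$, and add (4) for the pairs $(a,a^\pm)$:
$$\rho\kappa\delta(\|f_a\|-F)\le\mathbb E[(t_{a^+}+t_{a^-}-2t_a)f_a]-\sum_\pm\mathbb E[(t_{a^\pm}-t_a)f_{a^\pm}]\le C'\delta^2\|f_a\|+C'\delta F.$$
Here $C'$ is independent of $a$ and $\delta$. Taking $\delta<\rho\kappa/(2C')$ proves the claim. ∎

**Proposition 8.** Every certificate on $\mathcal A$ is trivial.

*Proof.* By Lemma 7, $f$ is bounded. We work in the interior of $\mathcal A$ until the last sentence.

*Step 1: $f$ is continuous.* Fix $a$. Call $(\theta,u)$ a cluster pair if some sequence of nodes $a'\ne a$ tends to $a$ with $(a'-a)/|a'-a|\to\theta$ and $f_{a'}\to u$. By boundedness, every unit vector occurs in a cluster pair.

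Take two cluster pairs $(\theta,u)$ and $(\theta',u')$, and apply (4) to one point from each sequence. Pass to the limit in the second sequence. Then divide by the remaining distance and pass to the limit in the first. This gives
$$\rho\kappa\|u-u'\|\le-\mathbb E[\partial_\theta t_a\,(u-u')].\tag{6}$$
Adding the symmetric inequality yields $2\rho\kappa\|u-u'\|\le\|\partial_{\theta-\theta'}t_a\|\,\|u-u'\|$. So $u=u'$ whenever $|\theta-\theta'|$ is below a fixed constant. Since the sphere is connected, all cluster pairs share one $u$.

Inequality (6) also holds with $f_a$ in place of $u'$. Adding it for $\theta$ and $-\theta$ gives $u=f_a$.

*Step 2: a differential constraint.* Divide a segment into $M$ equal steps, and write $t_j,f_j$ for the values at the division points. Summation by parts expresses $\sum_j\mathbb E[(t_{j+1}-t_j)(f_{j+1}-f_j)]$ as two boundary terms of size $O(1/M)$ and $M-1$ terms containing second differences of $t$. The sum is therefore $O(1/M)$. By (5),
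$$\Pi_0\Big(t_Mf_M-t_0f_0-\sum_j(t_{j+1}-t_j)f_{j+1}\Big)=\sum_j\Pi_0\big(t_j(f_{j+1}-f_j)\big)\longrightarrow0 .$$
Hence $\Pi_0(tf)$ has continuous partial derivatives $\Pi_0(f\,\partial_{a_i}t)$. In the sense of distributions,
$$t\,\partial_{a_i}f\ \text{ takes values in }V,\qquad\mathbb E[t\,\partial_{a_i}f]=0\qquad(i=0,1,2).\tag{7}$$

*Step 3: solving the constraint.* Fix a world and use the coordinates $(b,a_1,a_2)$ with $b=g_\zeta(a_0)$. Denote their derivatives by $\partial_0,\partial_1,\partial_2$, and set $\omega_i=t\,\partial_if$. By (7), each $\omega_i$ is a polynomial in $z$ of degree less than $K$ whose coefficients are distributions. Mixed derivatives of $f$ commute, so
$$\partial_i\omega_0-\partial_0\omega_i=\ell(y)(z_i\omega_0-\omega_i)\qquad(i=1,2).$$
By Lemma 5, the linear map $(v_0,v_1)\mapsto v_0+\ell(y_a)v_1$ is injective. It therefore has a left inverse that is smooth in $a$. Applying this inverse gives the polynomial identities
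$$\omega_i=z_i\omega_0,\qquad\partial_i\omega_0=z_i\partial_0\omega_0.\tag{8}$$
Iterating, $\partial_1^K\omega_0=z_1^K\partial_0^K\omega_0$. The left side has degree less than $K$ in $z$, so $\partial_0^K\omega_0=0$. By (8), all derivatives of $\omega_0$ of order $K$ vanish.

The domain is connected, so $\omega_0$ is a polynomial in $(b,a_1,a_2,z)$. By (8) again, $\omega_0=W_\zeta(y,z)$, where $W_\zeta(b,z)$ is this polynomial evaluated at $a_1=a_2=0$. In particular, $f$ is smooth.

*Step 4: $W_\zeta$ does not depend on $z$.* On the section $a_2=0$, the function $t_a$ is independent of $z_2$. The left side of (3) for $(a,a,\{2\})$ then vanishes, so $v=t_a(f_a-E_{\{2\}}f_a)$ lies in $V$. Differentiating within the section,
$$\partial_0v=\ell(y)v+(\omega_0-E_{\{2\}}\omega_0).$$
Since $E_{\{2\}}$ preserves $V$, Lemma 5 gives $v=0$. Thus $f_a$ is independent of $z_2$ on this section, and so is $W_\zeta(b+a_1z_1,z)$.

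The latter is polynomial in $(b,a_1)$, so we may set $a_1=0$. Hence $W_\zeta$ does not depend on $z_2$. The section $a_1=0$ removes $z_1$ in the same way, and $W_\zeta$ is a polynomial in $y$ alone.

*Step 5: $W_\zeta=0$.* The polynomial $\tilde W_\zeta(b)=\mathbb E_zW_\zeta(b+r_0z_1+r_0z_2)$ has the same leading term as $W_\zeta$. At the node $(b,r_0,r_0)$, the mean-zero condition in (7) reads
$$\tilde W_+(b)+g_-'(b)\tilde W_-(g_-(b))=0.$$
So $\tilde W_+(b)=\beta'e^{-b}\,\tilde W_-(\beta+\beta'e^{-b})$ on an interval, and hence on all of $\mathbb R$. Letting $b\to\infty$ gives $\tilde W_+=0$, and then $\tilde W_-=0$.

Therefore $f_a$ is independent of $a$ in the interior. By Step 4 it is also independent of $z$. Subtracting this trivial family and applying Lemma 7 extends the conclusion to the boundary. ∎

**Lemma 9.** There is a finite set $G\subset\mathcal A$, containing $o_1,o_2,o_3$, on which every certificate is trivial.

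*Proof.* Fix $\bar a\in G_0$. Let $X$ be the set of families $(f_a)_{a\in\mathcal A}$ with
$$\|f_a\|\le C\ \text{ for all }a,\qquad\max_{a\in G_0}\|f_a\|=1,\qquad E_{\{1,2\}}f_{\bar a}=0.$$
It is compact in the product topology and contains no trivial family. For finite $G\supseteq G_0\cup\{o_1,o_2,o_3\}$, let $X_G\subseteq X$ be the closed set of families that are certificates on $G$.

Suppose the lemma fails. Take a nontrivial certificate on $G$ and subtract $E_{\{1,2\}}f_{\bar a}$. By Lemma 7, it can be rescaled and extended by zero to an element of $X_G$. Since $X_{G\cup G'}\subseteq X_G\cap X_{G'}$, compactness gives a point common to all $X_G$. This is a nontrivial certificate on $\mathcal A$, contradicting Proposition 8. ∎

## C Proof of Theorem 3

For part 1, take $K>4c$ and $\vartheta=1$. Under Assumption 3, take instead the $k$ and $\vartheta$ that it provides for the exponent $c+2$, and require also $K\ge2k^2$. Let $m=m(K)$ and $\rho=2^{-m-2}\vartheta^{2m}$, and let $G$ be given by Lemma 9.

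### C.1 A balanced network

An *edge* is a triple $e=(a,a',S)$ with $a,a'\in G$ and $S\subseteq\{1,2\}$. A *network* $Q$ assigns to each edge a function $Q_e=\alpha_e+\varphi_e$, with $\alpha_e\in\mathbb R$ and $\varphi_e\in V^\perp$. Let $\mathcal K$ be the convex cone of networks with $\|\varphi_e\|\le\rho\alpha_e$ for all $e$. Its interior $\mathcal K^\circ$ is given by strict inequalities.

Let $\mathcal F$ be the space of families $(f_a)_{a\in G}$ modulo trivial ones. With $\bar f=|G|^{-1}\sum_aE_{\{1,2\}}f_a$, define $\operatorname{div}_\gamma Q\in\mathcal F^*$ and $\mathcal M(Q)\in\mathbb R^3$ by
$$(\operatorname{div}_\gamma Q)(f)=\sum_e\mathbb E\big[Q_et_a\big(\gamma E_Sf_{a'}+(1-\gamma)\bar f-f_a\big)\big],$$
$$\mathcal M(Q)=\sum_e\big(\alpha_e,\ \mathbb E[Q_et_a|+],\ \mathbb E[Q_et_a|-]\big).$$
Set $R(o_1)=1$, $R(o_2)=0$ and $R=\frac12$ elsewhere, and let $\mathcal R_\zeta(Q)=\sum_eR(a)\,\mathbb E[Q_et_a|\zeta]$.

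**Lemma 10.** There are $\gamma_0<1$ and $\alpha_{\min}>0$ such that every $\gamma\in[\gamma_0,1]$ admits a network $Q\in\mathcal K$ with all $\alpha_e\ge\alpha_{\min}$ and
$$\operatorname{div}_\gamma Q=0,\qquad\mathcal M(Q)=(1,1,1),\qquad\mathcal R_+(Q)>\tfrac12+\varepsilon,\qquad\mathcal R_-(Q)<\tfrac12-\varepsilon .$$

*Proof.* Suppose the convex cone $\operatorname{div}_1\mathcal K$ is a proper subset of $\mathcal F^*$. Then some nontrivial $f$ has $(\operatorname{div}_1Q)(f)\ge0$ for all $Q\in\mathcal K$. Minimizing over $\varphi_e$ on a single edge gives (3), contrary to Lemma 9. So $\operatorname{div}_1\mathcal K=\mathcal F^*$.

Take any element of $\mathcal K^\circ$ and add an element of $\mathcal K$ with the opposite divergence. This gives $Q^\circ\in\mathcal K^\circ$ with $\operatorname{div}_1Q^\circ=0$.

Let $Q^{(i)}$ equal $1$ on the loop $(o_i,o_i,\emptyset)$ and $0$ elsewhere. Then $\operatorname{div}_1Q^{(i)}=0$, and the $\mathcal M(Q^{(i)})$ are the three independent vectors in (P). Hence the linear map $(\operatorname{div}_1,\mathcal M)$ is onto $\mathcal F^*\times\mathbb R^3$.

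By (P), the network $\sum_i\lambda_iQ^{(i)}$ meets the four displayed conditions at $\gamma=1$. Add a small positive multiple of $Q^\circ$, and adjust the $\lambda_i$ to restore $\mathcal M=(1,1,1)$. The result $Q^1$ still meets them and lies in $\mathcal K^\circ$.

Finally, $(\operatorname{div}_\gamma,\mathcal M)$ is continuous in $\gamma$ and onto at $\gamma=1$. The two equations therefore have solutions tending to $Q^1$ as $\gamma\to1$. The remaining requirements are open conditions. ∎

### C.2 The Markov chains

Fix such a $Q$. Nothing chosen so far depends on $n$. A *literal* is a signed standard basis vector of $\mathbb R^n$. A state is $x=(a,\iota_1,\dots,\iota_{2m})$, where $a\in G$ and the $\iota_j$ are literals, arranged in two blocks of $m$. The reward is $R(a)$, the law $\mu_0$ is uniform, and with $d=n+2$,
$$\psi(x)=\Big(g_+(a_0),\ g_-(a_0),\ \frac{a_1}m\sum_{j\le m}\iota_j+\frac{a_2}m\sum_{j>m}\iota_j\Big),\qquad\|\psi(x)\|_1\le B .$$

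An instance is indexed by a world $\zeta$ and a secret $s\in\{\pm1\}^n$. Put $\xi_j=\langle s,\iota_j\rangle$, and let $z_1,z_2$ be the block means of $\xi$. Uniform literals give uniform $\xi$. For $w^*=(\mathbf 1_{\zeta=+},\mathbf 1_{\zeta=-},s)$ we have $\sigma(\langle w^*,\psi(x)\rangle)=t_a(\zeta,z)$, which we abbreviate to $t(x)$.

For $T\subseteq[2m]$ write $\xi^T=\prod_{j\in T}\xi_j$. The conditional mean $\mathbb E[\xi^T|z]$ is a product of two Krawtchouk polynomials, of total degree $|T|$. Since $\varphi_e\perp V$, the Fourier expansion of $\varphi_e$ in each world has the form
$$\varphi_e=\sum_{|T|\ge K}\hat\varphi_e(\zeta,T)\,\xi^T,\qquad\sum_T|\hat\varphi_e(\zeta,T)|\le2^m\sqrt2\,\rho\alpha_e\le\tfrac12\vartheta^{2m}\alpha_e,\tag{9}$$
where the bound follows from Cauchy–Schwarz. In particular, $Q_e/\alpha_e$ is a probability density with values in $[\frac12,\frac32]$.

Define $p$ and $P$ through the joint law of $(x,x')$:

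1. Choose $e=(a,a',S)$ with probability $\alpha_e$.
2. Draw literals with density $Q_e(\zeta,z)/\alpha_e$ relative to the uniform law, and attach the node $a$ to form $x$.
3. Redraw the blocks in $S$ uniformly, and attach the node $a'$ to form $x'$.

The edges with $S=\{1,2\}$ give $P(\cdot|x)\ge\alpha_{\min}\mu_0/3$. So Assumption 1 holds with $H=3/\alpha_{\min}$.

Given $\Phi:\Omega\to\mathbb R$, let $f_a$ be the conditional mean of $\Phi(a,\cdot)$ given $z$ under uniform literals in world $\zeta$, and zero in the other world. The blocks are independent under the uniform law, so
$$\mathbb E\big[t(x)\big(\gamma\Phi(x')+(1-\gamma)\mathbb E_{\mu_0}\Phi-\Phi(x)\big)\big]=2(\operatorname{div}_\gamma Q)(f)=0 .$$
Also $\mathbb E_pt=1$. Therefore $\mu=pt$ exactly, and Assumption 2 holds with $|\tau^*-1|\le\Delta$. The value is $\mathcal R_\zeta(Q)$, so an estimate with error at most $\varepsilon$ reveals $\zeta$ by comparison with $\frac12$.

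Let $\mathbb P_0$ be the law of $(x,x')$ obtained by using uniform literals in step 2. It depends on neither $\zeta$ nor $s$.

### C.3 Statistical queries

Fix a query and a world. By (9), the difference between the query's true mean and its mean under $\mathbb P_0$ is a linear combination, with total absolute weight at most $1$, of terms
$$A(s)=\sum_{\mathbf i\in[n]^T}A_{\mathbf i}\prod_{j\in T}s_{i_j},\qquad|A_{\mathbf i}|\le n^{-|T|},\qquad K\le|T|\le2m .$$
For uniform $s$, every monomial has nonnegative mean. With $j=\lceil\sqrt n\,\rceil$, expanding the power gives
$$\mathbb E_sA(s)^{2j}\le\mathbb E_s\Big(\frac1n\sum_is_i\Big)^{2j|T|}\le\Big(\frac{2j|T|}n\Big)^{j|T|}.$$
The difference thus has $L^{2j}$ norm $O(n^{-K/4})$. Since $K>4c$, Markov's inequality shows that for large $n$ it exceeds $d^{-c}$ with probability at most $e^{-2\sqrt n}$.

Draw $\zeta$ and $s$ uniformly, and let the oracle answer according to $\mathbb P_0$ whenever the tolerance allows. Fix the estimator's randomness and take a union bound along the queries it makes under $\mathbb P_0$. If there are fewer than $e^{\sqrt d}$, then with probability $1-o(1)$ it receives only $\mathbb P_0$ answers. It therefore identifies $\zeta$ with probability at most $\frac12+o(1)$. This proves part 1.

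### C.4 Reduction from noisy XOR

Take two $k$-XOR samples whose last index is $1$, delete that index, and multiply the labels. The result is a $(2k-2)$-XOR sample of bias $\vartheta^2$, at an expected cost of $2n$ samples.

Since $k$ is odd, $k$ and $2k-2$ are coprime. Every integer $j\ge2k^2$ is a nonnegative integer combination of them. Concatenating indices and multiplying labels thus gives, for each $K\le j\le2m$, a $j$-XOR sample of known bias $\vartheta_j\ge\vartheta^{2m}$.

Given a $|T|$-XOR sample, use its indices for the literals in positions $T$. Choose their signs uniformly, subject to their product being the label, or alternatively its negative. Draw the other literals uniformly. The resulting density is $1+\vartheta_{|T|}\xi^T$ or $1-\vartheta_{|T|}\xi^T$, respectively.

To perform step 2 of Section C.2, select $T$ with probability $|\hat\varphi_e(\zeta,T)|/(\alpha_e\vartheta_{|T|})$ and use this procedure with the sign of $\hat\varphi_e(\zeta,T)$. With the remaining probability, which is nonnegative by (9), use uniform literals.

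This simulates the instance $(\zeta,s)$ without knowledge of $s$. If the XOR labels are independent and uniform, it simulates $\mathbb P_0$. The finitely many real constants are built into the circuit to polynomially many bits, at a negligible cost in total variation.

Suppose an estimator contradicted part 2. Choose $\zeta$ uniformly and simulate its $O(d^c)$ transitions, for which $n^{c+2}$ XOR samples suffice with probability $1-o(1)$. Accept if the estimate lies on the side of $\frac12$ that corresponds to $\zeta$. With planted labels we accept with probability at least $\frac23-o(1)$. With uniform labels we accept with probability at most $\frac12+o(1)$. This contradicts Assumption 3. ∎
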